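\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\allowdisplaybreaks[2]

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\tF}{\widetilde{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}

\begin{document}

\title{FedFG Revisited: A Short Convergence Proof via the Verified Mean Step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning servers often screen and reweight client updates before averaging them. For one such method, FedFG, Wang, Pan, and Yao gave a nonconvex stationarity bound that accounts for local noise, client heterogeneity, changing weights, failed verification, and a finite number of probes. Their proof analyzes successful and failed rounds separately and then merges the two estimates. We give a shorter proof by tracking one vector: the rescaled conditional mean of the server's step, set to zero when verification fails. With this choice, local bias and failed verification become a single mean-square error, and one smoothness inequality covers every round. We obtain all five terms of the theorem from a subset of its hypotheses, with the initialization coefficient reduced from $8/3$ to $2$. The proof also allows the weights to be correlated with the current update, which the original descent lemma does not.
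\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

\IEEEPARstart{F}{ederated} learning trains a shared model by averaging updates that clients compute on their own data~\cite{mcmahan}. When some clients may be malicious, the server must decide which updates to keep and how much weight to give them. FedFG, proposed by Wang, Pan, and Yao~\cite{fedfg}, makes both decisions by testing the uploaded models on synthetic probes. Its main guarantee~\cite[Theorem~IV.1]{fedfg} bounds a weighted average of squared gradient norms along the iterates.

The difficulty is that the server follows the gradient only approximately, only in conditional mean, and only when verification succeeds. The original proof therefore establishes a conditional descent lemma for successful rounds and makes a second smoothness argument for failed rounds. Adding and summing these estimates controls the gradient only on the success events. Two further stages remove this restriction and pass from empirical to population weights.

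We apply the descent argument to a different quantity, which we call the \emph{verified mean step}. Up to scale, it is an orthogonal projection of the actual step in $L^2$, so its expected inner product with that step is known exactly. The gradient is then recovered by the triangle inequality. This has the following consequences.

\begin{itemize}
\item The theorem follows from one smoothness inequality, one triangle inequality, and three moment bounds read directly from the assumptions. No result of~\cite{fedfg} is used.
\item Failed rounds need no descent argument of their own, and no indicator has to be removed after summation.
\item The gradient is never moved through a conditional expectation. The weights may therefore depend on the current updates, as they do in FedFG.
\end{itemize}

Section~\ref{sec:related} credits the techniques we build on. Section~\ref{sec:method} fixes the setting and defines the verified mean step. Section~\ref{sec:conv} contains the complete proof. Section~\ref{sec:compare} compares it with the original, and Section~\ref{sec:concl} concludes.

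\section{RELATED WORK}\label{sec:related}

We know of no proof of the FedFG theorem other than the one in~\cite{fedfg}. The relevant general analyses fall into two groups, according to the quantity that they sum.

\subsection{Analyses That Track the Gradient}

Ghadimi and Lan~\cite{gl} bound the gradients of nonconvex stochastic gradient descent by summing the smoothness inequality. Ajalloeian and Stich~\cite{as} treat biased gradient oracles in the same way. Wang et al.~\cite{fedfg} follow this approach and add terms for verification, drift, and probes. We keep the classical telescoping sum. We also keep two one-line observations from~\cite{fedfg}: how drift enters that sum, and how an error in the weights bounds an error in the gradient.

\subsection{Analyses That Track the Step}

Ghadimi et al.~\cite[Theorem~2, Corollary~3]{glz} first bound the realized step of a stochastic projected gradient method and then apply the triangle inequality. This leaves a variance term, which they reduce by mini-batching. Karimi et al.~\cite[Theorem~1]{kmmw} bound the mean field of a biased stochastic approximation scheme with a fixed Lyapunov function; theirs is the closest precedent for our choice of quantity. A quadratic upper bound written around an approximate gradient is the basic tool of the inexact-oracle literature~\cite{dgn,dvu}.

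These ideas are not ours. Our contribution is to choose the approximate gradient so that they settle local bias, verification failure, and correlated weights together.

\section{PROPOSED METHOD}\label{sec:method}

\subsection{Setting: Verification and Reweighting}

Let $\cB$ be the finite set of benign clients, with objectives $F_i:\mathbb{R}^p\to\mathbb{R}$. In round $r\ge0$, they start from the public parameters $\theta^r$ and take $Q\ge1$ local steps with a deterministic learning rate $\eta_r>0$. The server scores all uploads on $S$ probes, rejects some, and averages the rest to obtain $\theta^{r+1}$. Write $\cE^r$ for the event that the accepted set is exactly $\cB$.

As in~\cite{fedfg}, the scores give a probability vector $\bar\alpha^r$ on $\cB$, whose counterpart for infinitely many probes is $\bar\alpha_*^r$. Both may be random. The empirical and population objectives are
\begin{equation}
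\tF_r:=\sum_{i\in\cB}\bar\alpha_i^rF_i,\qquad
F_{*,r}:=\sum_{i\in\cB}\bar\alpha_{i,*}^rF_i ,
\end{equation}
and $\tF^{\inf}:=\inf_{r,\theta}\tF_r(\theta)$. Table~\ref{tab:notation} defines our abbreviations; the constants $\sigma$ and $\zeta$ are introduced in Section~\ref{sec:conv}.

\begin{table}[htbp]
\centering
\caption{Notation Used in the Proof}
\label{tab:notation}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{cll}
\hline\hline
Symbol & Definition & Meaning\\
\hline
$a_r$ & $\eta_rQ$ & Effective step size\\
$d_r$ & $\theta^{r+1}-\theta^r$ & Server step\\
$g_r$ & $\nabla\tF_r(\theta^r)$ & Empirical gradient\\
$h_r$ & $\nabla F_{*,r}(\theta^r)$ & Population gradient\\
$\nu$ & $Q\sigma^2+Q^2\zeta^2$ & Noise and heterogeneity\\
$\Phi_r$ & $\E[\tF_r(\theta^r)-\tF^{\inf}]$ & Expected gap (nonnegative)\\
\hline\hline
\end{tabular}
\end{table}

\subsection{The Verified Mean Step}

Let $\cG_r$ be the $\sigma$-field generated by $\theta^r$ and $\cE^r$. On $\cE^r$, the conditional expectation $\E[\,\cdot\mid\cG_r]$ is the one written $\E[\,\cdot\mid\theta^r,\cE^r]$ in~\cite{fedfg}. We use only that $\cE^r\in\cG_r$, so the proof is unchanged if one conditions on more information. Define
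\begin{equation}\label{eq:v}
v_r:=-\frac{1}{a_r}\,\mathbf{1}_{\cE^r}\,\E[d_r\mid\cG_r].
\end{equation}
We treat $v_r$ as an approximation of $g_r$. When verification succeeds, the error is the bias of local training. When it fails, the error is $g_r$ itself, which is bounded, and this case is rare.

\section{Convergence Analysis}\label{sec:conv}

The six assumptions below are those of~\cite{fedfg}, with the same numbering. We list Assumptions~\ref{ass:sgd} and~\ref{ass:het} only to explain $\sigma$ and $\zeta$; the proof does not invoke them.

\begin{assumption}[Objectives]\label{ass:smooth}
Every $F_i$, $i\in\cB$, is bounded below, has an $L$-Lipschitz gradient with $L>0$, and satisfies $\|\nabla F_i\|\le G$ everywhere.
\end{assumption}

\begin{assumption}[Noise]\label{ass:sgd}
The stochastic gradients of benign clients are unbiased and have variance at most $\sigma^2$.
\end{assumption}

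\begin{assumption}[Heterogeneity]\label{ass:het}
At every point, the gradients $\nabla F_i$, $i\in\cB$, have mean squared distance at most $\zeta^2$ from their average.
\end{assumption}

\begin{assumption}[Successful rounds]\label{ass:local}
There are $B,V\ge0$ such that, for all $r$ and almost surely on $\cE^r$,
\begin{align}
\big\|\E[d_r\mid\cG_r]+a_rg_r\big\|&\le Ba_r^2\zeta,\label{eq:bias}\\
\E\big[\|d_r\|^2\mid\cG_r\big]&\le V\nu\eta_r^2.\label{eq:second}
\end{align}
\end{assumption}

\begin{assumption}[Failed rounds]\label{ass:verif}
For all $r$, $\mathbb{P}(\neg\cE^r)\le\delta_f$ and $\E[\|d_r\|^2\mid\neg\cE^r]\le G_{\max}^2$.
\end{assumption}

\begin{assumption}[Weights and drift]\label{ass:weight}
For all $r$, $\E\|\bar\alpha^r-\bar\alpha_*^r\|_1^2\le C_\alpha/S$ and $\E\sup_\theta|\tF_{r+1}(\theta)-\tF_r(\theta)|\le\Delta_r$, where $\Delta_{0:R}:=\sum_{r<R}\Delta_r$ is finite.
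\end{assumption}

We first record the mean-square bounds that these assumptions contain.

\begin{lemma}[Moment bounds]\label{lem:moments}
For every $r$,
\begin{align}
\E\|d_r\|^2&\le V\nu\eta_r^2+G_{\max}^2\delta_f,\label{eq:m1}\\
\E\|g_r-v_r\|^2&\le B^2\nu\eta_r^2+G^2\delta_f,\label{eq:m2}\\
\E\|h_r-g_r\|^2&\le G^2C_\alpha/S.\label{eq:m3}
\end{align}
\end{lemma}

\begin{proof}
Bound~\eqref{eq:m1} combines~\eqref{eq:second} with Assumption~\ref{ass:verif}. For~\eqref{eq:m2}, the quantity $\|g_r-v_r\|^2$ is at most $B^2a_r^2\zeta^2\le B^2\nu\eta_r^2$ on $\cE^r$ by~\eqref{eq:bias}, and equals $\|g_r\|^2\le G^2$ elsewhere. For~\eqref{eq:m3}, use $\|h_r-g_r\|\le G\|\bar\alpha^r-\bar\alpha_*^r\|_1$.
\end{proof}

\begin{theorem}[Convergence of FedFG]\label{thm:main}
Suppose that Assumptions~\ref{ass:smooth} and~\ref{ass:local}--\ref{ass:weight} hold and that $\eta_rQ\le1/(2L)$ for all $r$. For $R\ge1$, let $A_R:=\sum_{r<R}\eta_rQ$. Then
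\begin{equation}\label{eq:main}
\begin{aligned}
&\frac1{A_R}\sum_{r=0}^{R-1}\eta_rQ\,\E\|\nabla F_{*,r}(\theta^r)\|^2\\
&\quad\le\frac{C_0}{A_R}
+\frac{C_1(Q\sigma^2+Q^2\zeta^2)\sum_{r<R}\eta_r^2}{A_R}\\
&\qquad+\frac{C_2\Delta_{0:R}+C_3R\delta_f}{A_R}+\frac{C_4}{S},
\end{aligned}
\end{equation}
where $C_0=2\Phi_0$ and
\begin{align*}
C_1&=3B^2/L+2LV, & C_2&=2,\\
C_3&=3G^2/L+2LG_{\max}^2, & C_4&=4G^2C_\alpha.
\end{align*}
\end{theorem}

Theorem~IV.1 of~\cite{fedfg} assumes all six assumptions and $\eta_rQ\le\min\{1/(2L),1\}$. It asserts~\eqref{eq:main} with $C_0=\frac83\Phi_0$ and with some positive $C_1,\dots,C_4$ depending only on $L,G,G_{\max},B,V,C_\alpha$. Since enlarging a constant preserves~\eqref{eq:main}, Theorem~\ref{thm:main} contains that statement in full.

\begin{proof}
We may assume $\Phi_0<\infty$. Fix $r$ and drop it from $a_r,d_r,g_r,h_r,v_r$. By Lemma~\ref{lem:moments} and $\|g\|\le G$, these vectors are square integrable.

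\textit{Bounding the mean step.}
The convex combination $\tF_r$ is $L$-smooth. Since $\langle g-v,d\rangle\le\frac1{2L}\|g-v\|^2+\frac L2\|d\|^2$, every outcome satisfies
\begin{equation}\label{eq:smooth}
\begin{aligned}
&\tF_r(\theta^{r+1})-\tF_r(\theta^r)\le\langle g,d\rangle+\tfrac L2\|d\|^2\\
&\qquad\le\langle v,d\rangle+\tfrac1{2L}\|g-v\|^2+L\|d\|^2 .
\end{aligned}
\end{equation}
By the drift bound, the left side has expectation at least $\Phi_{r+1}-\Phi_r-\Delta_r$; in particular, every $\Phi_r$ is finite by induction. Conditioning on $\cG_r$ and using~\eqref{eq:v} gives $\E\langle v,d\rangle=-a\,\E\|v\|^2$. Hence
\begin{equation}\label{eq:descent}
\begin{aligned}
a\,\E\|v\|^2\le{}&\Phi_r-\Phi_{r+1}+\Delta_r\\
&+\tfrac1{2L}\E\|g-v\|^2+L\,\E\|d\|^2 .
\end{aligned}
\end{equation}

\textit{Recovering the gradient.}
From $h=v+(g-v)+(h-g)$ we get $\|h\|^2\le2\|v\|^2+4\|g-v\|^2+4\|h-g\|^2$. Using~\eqref{eq:descent} and $4a\le2/L$, and then Lemma~\ref{lem:moments}, we obtain
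\begin{equation}\label{eq:round}
\begin{aligned}
a\,\E\|h\|^2\le{}&2(\Phi_r-\Phi_{r+1}+\Delta_r)+\tfrac3L\E\|g-v\|^2\\
&+2L\,\E\|d\|^2+4a\,\E\|h-g\|^2\\
\le{}&2(\Phi_r-\Phi_{r+1}+\Delta_r)\\
&+C_1\nu\eta_r^2+C_3\delta_f+aC_4/S .
\end{aligned}
\end{equation}
Sum over $r<R$, use $\Phi_R\ge0$, and divide by $A_R$.
\end{proof}

\begin{remark}[Rate]
For $R\ge4L^2Q$ and $\eta_r=1/\sqrt{QR}$, the right side of~\eqref{eq:main} equals
\[
\frac{C_0+C_1(\sigma^2+Q\zeta^2)+C_2\Delta_{0:R}+C_3R\delta_f}{\sqrt{QR}}+\frac{C_4}{S}.
\]
For fixed $Q$, this is $\mathcal{O}(R^{-1/2})$ when $\Delta_{0:R}=\mathcal{O}(1)$, $\delta_f=\mathcal{O}(1/R)$, and $S\ge\sqrt R$.
\end{remark}

\section{COMPARATIVE ANALYSIS}\label{sec:compare}

This section compares the two arguments. Nothing in it is needed for Theorem~\ref{thm:main}.

\subsection{Steps Removed}

Table~\ref{tab:compare} follows the stages of the original proof. The savings all come from definition~\eqref{eq:v}. The identity $\E\langle v_r,d_r\rangle=-a_r\E\|v_r\|^2$ is exact whatever the adversary does, so there is no cross term to absorb into the descent term. Since $v_r$ vanishes on failed rounds, the cost of those rounds is already contained in the two moments in~\eqref{eq:descent}.

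\begin{table}[htbp]
\centering
\caption{Stages of the Two Proofs}
\label{tab:compare}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{p{0.52\columnwidth}p{0.36\columnwidth}}
\hline\hline
Proof in~\cite{fedfg} & This paper\\
\hline
Conditional descent lemma on $\cE^r$ & Pointwise bound~\eqref{eq:smooth}\\
Absorbing the bias into the descent term & Not needed\\
Second smoothness argument on $\neg\cE^r$ & Not needed\\
Merging the two descent estimates & Not needed\\
Removing the indicator after summing & Not needed\\
Weight perturbation & Kept as~\eqref{eq:m3}\\
Passing to the population objective & Part of~\eqref{eq:round}\\
Telescoping with drift & Kept\\
\hline\hline
\end{tabular}
\end{table}

\subsection{Weights That Depend on the Current Round}

The proof of~\cite[Lemma~IV.1]{fedfg} replaces $\E[\langle g_r,d_r\rangle\mid\cG_r]$ by $\langle g_r,\E[d_r\mid\cG_r]\rangle$. This is valid if the weights are $\cG_r$-measurable, but FedFG computes them from the current uploads and probes.

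The stated assumptions alone do not justify the step. Take $p=Q=\eta_0=1$, $\sigma=0$, $\theta^0=0$, and two clients with $F_\pm(\theta)=\pm8\sin(\theta/8)$, so that $L=1/8$ and $G=\zeta=1$. Let verification always succeed. For a fair random sign $s$, put all the weight on client $s$ and let $d_0=4s$. Then~\eqref{eq:bias} and~\eqref{eq:second} hold with $B=1$ and $V=16$. The lemma would give
\[
\E\tF_0(\theta^1)\le-\tfrac34+\tfrac12LV+B^2=\tfrac54,
\]
whereas $\E\tF_0(\theta^1)=8\sin(1/2)>3$. This example tests the assumptions and is not a run of the algorithm. Our proof covers it, because only $v_r$ is moved through a conditional expectation.

\subsection{Numerical Constants}

The original statement leaves $C_1,\dots,C_4$ unspecified, but its proof ends with
\begin{align*}
C_1&=\tfrac83\big(B^2+\tfrac L2V\big), & C_2&=\tfrac83,\\
C_3&=\tfrac83\big(GG_{\max}+\tfrac L2G_{\max}^2\big)+2G^2, & C_4&=2G^2C_\alpha .
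\end{align*}
Our $C_0$ and $C_2$ are smaller, our $C_4$ is twice as large, and our $C_1$ and $C_3$ can be larger or smaller.

These values can also be obtained from $v_r$ under the two extra conditions that the original proof uses: $a_r\le1$, and $\cG_r$-measurability of $g_r$ on $\cE^r$. In that case $\E\langle g,d\rangle\le-a\,\E\langle g,v\rangle+GG_{\max}\delta_f$, so the first inequality in~\eqref{eq:smooth} gives
\begin{align*}
a\,\E\langle g,v\rangle\le{}&\Phi_r-\Phi_{r+1}+\Delta_r\\
&+GG_{\max}\delta_f+\tfrac L2\E\|d\|^2 .
\end{align*}
Expanding $\|g-2v\|^2\ge0$ gives $\frac34\|g\|^2\le\langle g,v\rangle+\|g-v\|^2$, which is the Young inequality used in~\cite{fedfg}. Applying it on $\cE^r$, and $\|g\|\le G$ elsewhere, yields
\[
\tfrac34\E\|g\|^2\le\E\langle g,v\rangle+B^2\nu\eta_r^2+\tfrac34G^2\delta_f .
\]
Now use $\|h\|^2\le2\|g\|^2+2\|h-g\|^2$, \eqref{eq:m1}, \eqref{eq:m3}, and $a\le1$, and sum over $r$. The result is~\eqref{eq:main} with $C_0=\frac83\Phi_0$ and exactly the values displayed above.

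\section{CONCLUSION}\label{sec:concl}

We have proved the FedFG convergence theorem by bounding the verified mean step and comparing the gradient with it. One smoothness inequality then serves for successful and failed rounds alike, and the weights need not be determined before the round. As in~\cite{fedfg}, Assumptions~\ref{ass:local}--\ref{ass:weight} are hypotheses about local training and verification. Deriving them for the flow-matching verifier is a separate problem that we do not address.

\end{document}
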